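# Counting Extensions Approximately: When Is Rejection Easier Than Acceptance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an argumentation framework with rejection conditions, every argument carries a formula, and the formulas of an extension must be jointly unsatisfiable. Acceptance conditions require the opposite. We compare the two when extensions are counted approximately. Suppose that there are no attacks and that every condition is a single Krom clause, an equivalence, or an at-most-one constraint of bounded size. We show that the number of conflict-free extensions then has a fully polynomial randomized approximation scheme (FPRAS) under rejection, but none under acceptance unless NP = RP. In particular, we obtain an FPRAS for the probability that a 2-CNF formula is unsatisfiable when its clauses are kept independently at random. The degree of the polynomial is very large.

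We also prove a dichotomy. Fix finitely many types of cardinality constraints on literals, not all of them mere conjunctions of literals, and a hereditary class of conflict graphs that contains all edgeless graphs. Assuming NP ≠ RP, conflict-free extensions with one such rejection condition per argument have an FPRAS exactly when all types are Krom-definable and the class excludes some matching.

## 1 Introduction

Dung's argumentation frameworks (AFs) [8] describe conflicts between arguments and single out the sets of arguments, called *extensions*, that can be held together. Counting extensions refines yes/no reasoning [3, 11] and is closely related to reasoning about uncertain arguments [20].

Fichte, Hecher, Mahmood, and Meier [10] attach a *rejection condition* (RC) to each argument. An extension survives only if the conditions of its members are jointly inconsistent. For propositional conditions, they show that the existence of a conflict-free extension is $\Sigma_2^p$-complete. The corresponding problem for acceptance, where the conditions must be consistent, is in NP.

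Does rejection remain the harder notion when we count? Without attacks, the two counts sum to $2^{|A|}$, where $A$ is the set of arguments, so exact counting cannot separate them. Approximate counting can, because either count may be an exponentially small part of the total. We show that it puts them in the opposite order for Krom clauses and several related conditions, assuming NP ≠ RP.

| Condition of each argument | Conflict graph | Rejection | Acceptance |
|---|---|---|---|
| Krom clause, equivalence, or bounded at-most-one | induced matchings of bounded size | FPRAS (12) | hard (19) |
| the same | maximum degree one | hard (20) | hard (19) |
| two Krom clauses | edgeless | hard (21) | hard (19) |
| a cardinality type that is not Krom-definable | edgeless | hard (21) | not considered |

*Table 1: Approximating the number of conflict-free extensions. "Hard" means that there is no FPRAS unless NP = RP. Numbers refer to the theorems below.*

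**Contributions.**

1. We give an FPRAS for the probability that independently chosen conditions are inconsistent, when each is a Krom clause, an equivalence, or a bounded at-most-one constraint (Corollary 11). The conditions may share atoms arbitrarily and may mention arguments.
2. For these conditions, we approximately count conflict-free extensions when induced matchings in the conflict graph have bounded size. We cover all six semantics of [10] when the conflict graph has bounded treewidth and each component carries at most one condition (Theorem 12).
3. Assuming NP ≠ RP, we prove the lower bounds in Table 1. They yield the dichotomy stated in the abstract (Corollary 22).

**Related Works.** The closest result is the recent FPRAS of Feng, Fu, and Guo [9] for two-terminal network reliability, a #P-complete problem [26]. In our terms, this is the case of implications between atoms together with two unit clauses $s$ and $\neg t$. They also show that the complementary probability is #BIS-hard to approximate. Chen and Liu [7] extend the FPRAS to disjoint paths between two terminal sets. A Krom refutation differs from these events in two ways: it consists of two paths that may overlap, and one condition switches on several arcs in different places. Corollary 11 contains the existence of a two-terminal FPRAS, though not the fast running time of [9]. A smallest unsatisfiable subformula of a Krom formula can be found in polynomial time [6], but we know of no earlier FPRAS for the number of unsatisfiable subformulas.

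Several of our tools come from earlier work. The first version of [9] used Markov chains in the spirit of [18]. From this line of work we take the idea of weighting partial solutions by their reciprocal probabilities, and of relating them to full solutions by exploration and Harris's inequality. Our tuning of the weights resembles flat-histogram sampling [27]. Telescoping along an exploration appears in [21]. Cutting a connection at its bottlenecks and applying the BK inequality between them is familiar from percolation theory [15]. Lemma 13 is a form of Tan's theorem on stable roommates [24], which we prove with Irving's rotations [17].

## 2 Preliminaries

**Abstract Argumentation.** An AF is a digraph $(A,R)$ with $A$ finite and non-empty. We use the conflict-free, admissible, complete, stable, semi-stable, and stage semantics as in [10], and denote the set of these six by $\mathbb S$. For $\sigma\in\mathbb S$, the set of $\sigma$-extensions is $\sigma(A,R)$. The *conflict graph* joins two distinct arguments if one attacks the other. A graph class is *hereditary* if it is closed under induced subgraphs. The *matching* $kK_2$ consists of $k$ disjoint edges.

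**Rejection Conditions.** A propositional *rejection augmented AF* (RCF) [10] is a triple $(A,R,C)$, where $C(a)$ is a formula over $A$ and auxiliary atoms for each $a\in A$. For $E\subseteq A$, let $C(E)=\{C(a)\mid a\in E\}$ and $\hat E=E\cup\{\neg a\mid a\in A\setminus E\}$. The set $E$ is a *$\sigma$-extension* of the RCF if $E\in\sigma(A,R)$ and $C(E)\cup\hat E$ is unsatisfiable. The problem $\#\mathsf{rej}_\sigma$ asks for the number of these sets. The problem $\#\mathsf{acc}_\sigma$ is defined in the same way with "satisfiable" in place of "unsatisfiable".

**Krom Formulas.** We write $\bar u$ for the complement of a literal $u$, and $\bar U=\{\bar u\mid u\in U\}$. A *Krom clause* is a disjunction of two literals, which may be equal. The clause $\bar u\vee v$ yields the arcs $u\to v$ and $\bar v\to\bar u$ of the *implication graph*. A set of Krom clauses is unsatisfiable iff this graph has paths from $x$ to $\bar x$ and from $\bar x$ to $x$ for some atom $x$ [2]. A Boolean relation is definable by Krom clauses iff it is closed under coordinatewise majority [23].

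**Approximate Counting.** An *FPRAS* outputs a value within a factor $1\pm\varepsilon$ of the true one with probability at least $3/4$. A *sampler* for a distribution has an output within total variation distance $\varepsilon$ of it. Both run in time polynomial in the input length and $1/\varepsilon$.

**Proposition 1** (Karp–Luby method [19]). *Suppose that we are given polynomially many events, each with a polynomial-time membership test, an FPRAS for its probability, and, if that probability is positive, a sampler for the conditional distribution. Then the probability of their union has an FPRAS.*

**Product Measures.** Let $\mu$ be a product measure on $2^A$. An event is *increasing* if it is closed under supersets.

**Proposition 2.** *Let $\mathcal A$ and $\mathcal B$ be increasing, and let $X\sim\mu$.*

1. *(Harris [16])* $\mu(\mathcal A\cap\mathcal B)\ge\mu(\mathcal A)\mu(\mathcal B)$.
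2. *(van den Berg–Kesten, BK; see [15]) The probability that $X$ contains $j$ pairwise disjoint members of $\mathcal A$ is at most $\mu(\mathcal A)^j$.*
3. *(Efron–Stein; see [22]) For $\varphi\colon2^A\to\mathbb R$, we have $\operatorname{Var}\varphi\le\frac12\sum_{a}\mathbb E(\varphi(X)-\varphi(X^a))^2$, where $X^a$ is $X$ with the membership of $a$ resampled.*

## 3 Exclusion Conditions

One kind of condition covers all our positive results. From now on, $r\ge2$ is a fixed integer.

**Definition 3.** An *$r$-exclusion* is given by $r$ sets of literals, called *groups*. It is true if at most one of the $r$ groups contains a true literal.

Groups may have any size, and they may be empty or equal. The clause $u\vee v$ has the groups $\{\bar u\}$ and $\{\bar v\}$. The groups $U$ and $\bar U$ say that all literals in $U$ are equivalent. Two copies of $U$ say that all its literals are false. Singleton groups give an at-most-one constraint, and empty groups give $\top$.

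**Example 4.** Let $x,y,z$ say that three talks are on Monday. Argument $a$ has the condition "at most one of $x,y,z$". Arguments $b,c,d,e$ have the conditions $x\leftrightarrow y$, $x\vee z$, $y\leftrightarrow z$, and $z\to y$. A set of these conditions is inconsistent iff it contains those of $a,b,c$ and at least one of those of $d,e$. Without attacks, there are three conflict-free extensions. If $d$ and $e$ attack each other, there are two.

**Definition 5.** A *cardinality type* is a pair $(m,I)$ with $m\ge1$ and $I\subseteq\{0,\dots,m\}$. A condition of this type lists $m$ literals, possibly with repetitions, and says that the number of true ones is in $I$. The type is *Krom-definable* if its $m$-ary relation is. It is *proper* if this relation is non-empty and not definable by a conjunction of literals.

**Observation 6.** *Every condition of a Krom-definable type $(m,I)$ is a $\max(m,2)$-exclusion. Using fresh atoms, a proper Krom-definable type expresses every Krom clause or every equivalence of two literals.*

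*Proof.* For $m\ge2$, a symmetric Krom-definable relation is the conjunction of its binary projections, which are all the same symmetric relation. Hence it is $\top$, $\bot$, "all true", "all false", "all equal", "at most one true", "at most one false", or the binary "exactly one". All of these are exclusions, and only the last four are proper. Put fresh atoms in all but two positions to obtain the second claim. The case $m=1$ is immediate. ∎

### 3.1 Simulating Exclusions by Graphs

**Definition 7.** A *switched formula* consists of a set $B$ of Krom clauses, two literals $s_1,s_2$, a set $A$ of *switches*, and literals $z_{a,1},\dots,z_{a,r}$ for every $a\in A$. Switch $a$ *owns* an arc $z_{a,i}\to\bar z_{a,j}$ for every ordered pair $i\neq j$.

For $X\subseteq A$ and a set $\Psi$ of Krom clauses, the multidigraph $D(X,\Psi)$ consists of the implication graph of $B\cup\Psi$ and the arcs owned by $X$. An *$s$-path* is a simple path from $s$ to $\bar s$. We set
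$$\mathcal E(\Psi)=\{X\subseteq A\mid D(X,\Psi)\text{ has an }s_1\text{-path and an }s_2\text{-path}\},\qquad \mathcal E=\mathcal E(\emptyset).$$

All clauses are over the atoms of the switched formula. Every arc $u\to v$ has a *mate* $\bar v\to\bar u$ from the same clause or switch.

Consider an RCF whose conditions are $r$-exclusions, and let $A_C$ be the set of arguments whose condition is not $\top$. For $a\in A_C$, take fresh atoms $z_{a,1},\dots,z_{a,r}$. Let $B_0$ contain the clause $u\to z_{a,i}$ for every literal $u$ in the $i$-th group of $a$. For literals $\ell,\ell'$ over the arguments and any atom $x$, let $\mathcal E_{\ell,\ell',x}$ be the event $\mathcal E$ of the switched formula with switches $A_C$, clauses $B_0\cup\{\ell,\ell'\}$, and $(s_1,s_2)=(x,\bar x)$.

**Lemma 8.** *The set $C(E)\cup\hat E$ is unsatisfiable iff there are $\ell,\ell'\in\hat E$ and an atom $x$ with $E\cap A_C\in\mathcal E_{\ell,\ell',x}$.*

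*Proof.* Let $\Phi$ consist of $B_0$ and the clauses $\bar z_{a,i}\vee\bar z_{a,j}$ for $a\in E\cap A_C$ and $i\ne j$. The models of $C(E)$ are exactly the restrictions of models of $\Phi$. A minimal subset of $\hat E$ that is inconsistent with $\Phi$ has at most two elements. Otherwise, omit three of its elements in turn and take the majority of the three resulting models. The claim now follows from the implication graph criterion. ∎

For a set $U$ of literals, let $N(U)$ be the set of switches $a$ with $z_{a,i}\in U$ for some $i$. The next observation is the main reason for working with exclusions.

**Observation 9.** *If $a\in N(U)$ and no arc of $a$ leaves $U$, then every arc of $a$ has its head in $U$ or its tail in $\bar U$.*

*Proof.* Let $z_{a,i}\in U$. Then $\bar z_{a,j}\in U$ for all $j\ne i$. For any arc $z_{a,j}\to\bar z_{a,k}$, one of $j,k$ differs from $i$. ∎

## 4 How Easy is Rejection?

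We first state the main technical result and derive its consequences. Its proof occupies Sections 4.1–4.4.

**Theorem 10.** *Fix $r$. Given a switched formula and rational numbers $p_a\in[0,1]$, let $\mu$ include each switch $a$ independently with probability $p_a$. There is an FPRAS for $\mu(\mathcal E)$ and, if $\mu(\mathcal E)>0$, a sampler for $\mu(\cdot\mid\mathcal E)$.*

**Corollary 11.** *Fix $r$. Given an RCF whose conditions are $r$-exclusions, let $E$ contain each argument independently with a given rational probability. There is an FPRAS for the probability that $C(E)\cup\hat E$ is unsatisfiable. In particular, the number of unsatisfiable subsets of a set of Krom clauses has an FPRAS.*

*Proof.* Lemma 8 writes the event as a union over polynomially many triples $(\ell,\ell',x)$. Conditioning on $\ell,\ell'\in\hat E$ preserves independence. Apply Theorem 10 and Proposition 1. ∎

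**Theorem 12.** *Fix $r$ and $k$. For RCFs whose conditions are $r$-exclusions, there is an FPRAS for*

1. *$\#\mathsf{rej}_{\mathsf{conf}}$, if the conflict graph has no induced $kK_2$;*
2. *$\#\mathsf{rej}_\sigma$ for every $\sigma\in\mathbb S$, if the conflict graph has treewidth at most $k$ and each of its components contains at most one argument of $A_C$.*

*Proof.* (1) A graph without induced $kK_2$ has polynomially many maximal independent sets [4], and they can be listed in polynomial time [25]. Applying this after deleting self-attacking arguments, we list the maximal conflict-free sets $M$. The set of extensions is the union of the sets
$$\{E\subseteq M\mid \ell,\ell'\in\hat E,\ E\cap A_C\in\mathcal E_{\ell,\ell',x}\}.$$
Theorem 10 applies to each of them with $p_a\in\{0,\frac12,1\}$, and Proposition 1 combines them.

(2) For each of the six semantics, $\mathcal S=\{E\in\sigma(A,R)\mid\ell,\ell'\in\hat E\}$ is a product over the components. So the memberships of the arguments of $A_C$ are independent under the uniform distribution on $\mathcal S$. The semantics are definable in monadic second-order logic. On bounded treewidth, we can therefore count in polynomial time the members of $\mathcal S$ that contain and avoid prescribed arguments [1]. This gives $|\mathcal S|$ and the probabilities $p_a$, and it lets us complete $E\cap A_C$ to a uniformly random compatible member of $\mathcal S$. Apply Theorem 10 and Proposition 1 again. ∎

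The treewidth bound in (2) concerns the attacks only. The conditions may interact arbitrarily.

**Conventions for the proof of Theorem 10.** We delete switches with $p_a=0$ and move the clauses of switches with $p_a=1$ into $B$. We may assume that $A\ne\emptyset$ and $A\in\mathcal E$, since otherwise the problem is trivial. Let $n\geq2$ be the number of literals plus the number of switches, and let $K=100r^2$.

A family of paths, possibly with repetitions, is *disjoint on* $T\subseteq A$ if no arc owned by $T$ lies on two of its members.

### 4.1 From Disjoint Paths to Disjoint Refutations

Arc-disjoint paths may use the same switches, so the BK inequality does not apply to them directly. We repair this by shortening the paths simultaneously.

**Lemma 13** (cf. [17, 24]). *In a finite loopless multigraph, let the edges at each vertex be linearly ordered. One can choose an initial segment of each order with the following property. Call an edge alive if it is in the segments of both its ends. Then every vertex has at most two alive edges, and every vertex whose segment is proper has at least one.*

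*Proof.* Here "first", "second", "last", degrees, and components refer to alive edges. An alive edge $uv$ is a *proposal to $u$* if it is first at $v$. Consider the choices in which every vertex with a proper segment receives a proposal. Keeping all edges is one such choice. Take one with the fewest alive edges.

A proposal to $u$ is last at $u$. Otherwise we could end the segment of $u$ at this proposal, which destroys no proposal to another vertex. So each vertex receives at most one proposal. Each non-isolated vertex makes one, and hence each receives exactly one. It follows that an edge is first at one end iff it is last at the other. In particular, a vertex of degree one lies in a component that is a single edge.

Suppose that some component has a vertex of degree at least three. All its vertices then have degree at least two. Let $f(v)$ and $f'(v)$ be the other ends of the first and second edges at $v$. The map $f$ permutes the component. Let $Z$ be the vertex set of a cycle of the map $f^{-1}\circ f'$, so that $f'(Z)=f(Z)$.

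End the segment of each $u\in f(Z)$ just before its last edge. This kills exactly the first edges of the vertices in $Z$, and these were proposals only to vertices in $f(Z)$. If all second edges of vertices in $Z$ survive, they become proposals to $f'(Z)=f(Z)$. This contradicts minimality.

So, before the change, the second edge of some $v\in Z$ is the first edge of some $u\in Z$. Call such a vertex $v$ *tight*. This edge is last at $v$, so $v$ has degree two. Since $v=f(u)\in f'(Z)$, the second edge of some $v'\in Z$ ends at $v$. That edge is not first at $v'$, hence not last at $v$, and hence first at $v$. Therefore $v'=f(v)$ is tight as well. The $f$-orbit of $v$ thus consists of vertices of degree two. Their first and last edges stay in the orbit, so the orbit is the whole component. This is a contradiction. ∎

**Lemma 14.** *Let $S\subseteq A$, and suppose that $D(X,\Psi)$ has $K$ $s$-paths that are disjoint on $A\setminus S$. Then $X\setminus S$ has four pairwise disjoint subsets $X'$ for which $D((X\cap S)\cup X',\Psi)$ has an $s$-path.*

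*Proof.* For $a\notin S$, the arcs $z_{a,i}\to\bar z_{a,j}$ with fixed $i$ form the *port* $(a,i)$. Route each port through a new arc of capacity one, and give all other arcs infinite capacity. Each port is used by fewer than $r$ paths. By scaling the flow and using flow integrality, we obtain $h=K/r=100r$ $s$-paths $P_1,\dots,P_h$, no two of which use the same port.

Define a multigraph on $\{1,\dots,h\}$ with an edge $uv$ labelled $a$ whenever $u\neq v$ and both $P_u$ and $P_v$ use the switch $a\notin S$. Order the edges at $v$ by the first occurrence of their labels on $P_v$, breaking ties arbitrarily, and apply Lemma 13.

If the segment of $v$ is not proper, let $P'_v=P_v$. Otherwise, let $a_v$ be the label of the final edge of the segment, and let $P'_v$ be the prefix of $P_v$ ending with the first arc of $a_v$. Let $Y_v$ be the set of switches outside $S$ used by $P'_v$.

We find a set $X_v$ of the required kind for every $v$. If the segment of $v$ is not proper, take $X_v=Y_v$. Otherwise, $v$ has an alive edge $vu$ with some label $a$. The prefixes $P'_v$ and $P'_u$ reach $z_{a,i}$ and $z_{a,j}$ with $i\ne j$. Follow $P'_v$ to $z_{a,i}$, take the arc to $\bar z_{a,j}$, and continue to $\bar s$ along the mates of the arcs of $P'_u$. So we can take $X_v=Y_v\cup Y_u$.

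Suppose that $u\ne v$ and $a\in Y_u\cap Y_v$. Then the edge $uv$ labelled $a$ is alive, or $a=a_u$, or $a=a_v$. There are at most $h$ alive edges, and each switch outside $S$ is used by at most $r$ paths. Hence at most $rh$ pairs of sets $Y_u,Y_v$ intersect. Each $Y_u$ is used in at most three sets $X_v$. So at most $3h+9rh\le11rh$ pairs of sets $X_u,X_v$ intersect. By Turán's theorem, at least $h/(22r+1)\ge4$ of the sets $X_v$ are pairwise disjoint. ∎

### 4.2 Shortcuts and Cuts

The clauses in $\Psi$ will stand for paths that are still missing. Let $\mathcal G(\Psi)$ be the event that $D(X,\emptyset)$ has a path from $u$ to $v$ for every clause $\bar u\vee v$ in $\Psi$. Write $g(\Psi)=\mu(\mathcal G(\Psi))$. Since $\mathcal G(\Psi)\cap\mathcal E(\Psi)\subseteq\mathcal E$, Harris's inequality gives
$$g(\Psi)\,\mu(\mathcal E(\Psi))\le\mu(\mathcal E).\tag{1}$$
We measure how close $X$ is to $\mathcal E(\Psi)$ by
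$$W^c_\Psi(X)=\max\{g(\Psi')\mid |\Psi'|\le c,\ X\in\mathcal E(\Psi\cup\Psi')\},$$
where $\max\emptyset=0$. Harris's inequality also gives $g(\Psi')g(\Psi'')\le g(\Psi'\cup\Psi'')$, and thus
$$g(\Psi')\,W^c_{\Psi\cup\Psi'}\le W^{c+|\Psi'|}_\Psi.\tag{2}$$

**Definition 15.** A *cell* is a set $Q=\{X\subseteq A\mid X\cap S=\xi\}$ with $\xi\subseteq S\subseteq A$. The switches in $S$ are *frozen*, and the others are *free*. The cell is *$b$-thin* if $S=N(U)\cup F$ for a set $U$ of literals and a set $F$ of at most $b$ switches such that no arc of $D(\xi\setminus F,\emptyset)$ leaves $U$.

We write $\mu_Q$ and $\mathbb E_Q$ for probability and expectation conditioned on $Q$. The measure $\mu_Q$ is a product measure on the free switches. In a thin cell, a path alternates between frozen and free switches only a bounded number of times.

**Lemma 16.** *Let $Q$ be a $b$-thin cell with frozen set $S$, let $|\Psi|\le b$, and let $X\in Q$.*

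1. *For every simple path $P$ in $D(X,\Psi)$, there is a set $\Psi'$ of at most $(r^2+2)b+1$ clauses with $X\setminus S\in\mathcal G(\Psi')$ such that $D(X\cap S,\Psi\cup\Psi')$ has a path with the same ends that uses only arcs of $P$ and of $\Psi'$.*
2. *We have $\mu_Q(\mathcal E(\Psi))\le n^cW^c_\Psi(X)$ for a constant $c=c(r,b)$.*

*Proof.* (1) Let $U$ and $F$ witness thinness. Deleting the arcs of $F$ and $\Psi$ splits $P$ into at most $(r^2+2)b+1$ pieces. An arc of a free switch has its tail outside $U$ and its head outside $\bar U$. Hence no arc in a piece leaves $U$. By passing to mates, no arc in a piece enters $\bar U$.

Consider an arc strictly between the first and the last free arc of a piece. Its head is not in $U$, since otherwise the tail of the last free arc would be in $U$. Likewise, its tail is not in $\bar U$. By Observation 9, it is not owned by a frozen switch. So the subpath from the first through the last free arc lies in $D(X\setminus S,\emptyset)$. If this subpath leads from $u$ to $v$, replace it by an arc $u\to v$ and put $\bar u\vee v$ into $\Psi'$.

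(2) Let $Y\in Q\cap\mathcal E(\Psi)$. Applying (1) to two paths gives a set $\Psi'$ of bounded size with $Y\setminus S\in\mathcal G(\Psi')$ and $\xi\in\mathcal E(\Psi\cup\Psi')$. For fixed $\Psi'$, the first event has $\mu_Q$-probability at most $g(\Psi')$. The second property implies $g(\Psi')\le W^c_\Psi(X)$, since $\xi\subseteq X$. Take a union bound over $\Psi'$. ∎

Next, we reveal the switches in stages. Each stage either reveals one switch or admits one more disjoint path than before. For a partition $\alpha$ of a cell into cells, let $T_\alpha(X)$ be the frozen set of the part containing $X$.

**Lemma 17.** *Let $Q$ be a $b$-thin cell with frozen set $S$. Fix a set $\Psi$ of Krom clauses, a literal $s$, and $1\le\lambda<K$. There are $n^{O_r(1)}$ partitions of $Q$ into $(b+2K)$-thin cells with the following property.*

*Suppose that $X\in Q$ and that $D(X,\Psi)$ has $\lambda$ $s$-paths that are disjoint on $A\setminus S$. Then there is a chain $S=T_0\subsetneq\dots\subsetneq T_t=A$ of sets of the form $T_\alpha(X)$ such that, for every $j<t$,*

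- *(i) $|T_{j+1}\setminus T_j|=1$, or*
- *(ii) $D(X,\Psi)$ has $\lambda+1$ $s$-paths that are disjoint on $T_{j+1}\setminus T_j$.*

*Proof.* *The partitions.* Let $J$ be a set of at most $K$ arcs owned by switches, and let $F$ be a set of at most $2K$ switches that includes their owners. Let $U_J(X)$ be the set of literals reachable from $s$ in $D(X,\Psi)-J$. Freeze the set
$$S\cup N(U_J(X))\cup F.$$
If $X'\in Q$ agrees with $X$ on this set, then $U_J(X')=U_J(X)$. So the rule partitions $Q$ into cells. If $U_Q$ and $F_Q$ witness that $Q$ is thin, then $U_Q\cup U_J(X)$ and $F_Q\cup F$ witness that the cell of $X$ is $(b+2K)$-thin.

We also use the partitions that freeze $S\cup F$ with $|F|\le2K$, and the partition into singletons. A singleton is thin, with $U$ the set of all literals.

*The chain.* A *cut* is a set of literals that contains $s$ but not $\bar s$. We maintain a set $U$, initially empty and later of the form $U_J(X)$, such that the current end of the chain is $T=S\cup N(U)$. In $D(X,\Psi)$, give capacity one to the arcs owned by $A\setminus T$, and infinite capacity to all other arcs. Every cut has capacity at least $\lambda$. If every cut has larger capacity, append $A$, unless $T=A$, and stop. This step satisfies (ii) by the max-flow min-cut theorem.

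Otherwise, let $U'$ be the intersection of all minimum cuts, which is itself a minimum cut. Let $J'$ be the set of its $\lambda$ leaving arcs, and let $F'$ be the set of their owners. By minimality, $U'=U_{J'}(X)$. Moreover, $U\subseteq U'$, because $U$ is reachable from $s$ along arcs of infinite capacity.

Add the members of $F'$ to $T$ one at a time. Then append $T'=S\cup N(U')\supseteq T\cup F'$, if it is new, and continue with $U'$. All these sets come from the partitions above. The process ends because $F'$ is non-empty and disjoint from $T$.

It remains to check (ii) for the step from $T\cup F'$ to $T'$. If it fails, some cut $U''$ has at most $\lambda$ leaving arcs, all owned by $T'\setminus(T\cup F')$. Then $U''$ is a minimum cut for the capacities above, so $U'\subseteq U''$. The complement of $\overline{U''}$ is also a minimum cut, since its leaving arcs are the mates of those of $U''$. Hence it contains $U'$, which means that $\overline{U'}\cap U''=\emptyset$.

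Take an arc leaving $U''$. Its owner is in $N(U')\setminus F'$, so none of the owner's arcs leaves $U'$. By Observation 9, the arc has its head in $U'\subseteq U''$, or its tail in $\overline{U'}$ and thus outside $U''$. Neither is possible for an arc leaving $U''$. ∎

### 4.3 An Inequality for Rare Refutations

We now show that if a function varies little on each of polynomially many relaxations of $\mathcal E$, then it is close to its global mean on $\mathcal E$. The bound does not depend on how rare $\mathcal E$ is.

**Theorem 18.** *There is a constant $c=c(r)$ with the following property. Let $\varphi\colon2^A\to\mathbb R$ and $\gamma\colon2^A\to[1,\infty)$ satisfy $(\varphi(X)-\varphi(X'))^2\le\gamma(X)+\gamma(X')$ whenever $X$ and $X'$ differ in one switch. Then*
$$\mathbb E\big[\,|\varphi-\mathbb E\varphi|\ \big|\ \mathcal E\,\big]\le n^c\sum_{|\Psi|\le c}\mathbb E[\gamma\mid\mathcal E(\Psi)].$$

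*Proof.* Let $\mathcal E_{k_1,k_2}(S,\Psi)$ be the increasing event that, for each $i\in\{1,2\}$, the graph $D(X,\Psi)$ has $k_i$ $s_i$-paths that are disjoint on $A\setminus S$. No disjointness is required between the two families.

We claim that, for all $1\le k_1,k_2\le K$ and all $b$, there is a constant $c=c(r,b,k_1,k_2)$ such that
$$\mathbb E_Q\big[\mathbf 1_{\mathcal E_{k_1,k_2}(S,\Psi)}\,|\varphi-\mathbb E_Q\varphi|\big]\le n^c\,\mathbb E_Q[W^c_\Psi\gamma]\tag{3}$$
for every $b$-thin cell $Q$ with frozen set $S$ and every $\Psi$ with $|\Psi|\le b$.

The claim implies the theorem. Take $Q=2^A$, $\Psi=\emptyset$, and $k_1=k_2=1$, and note that (1) gives
$$W^c_\emptyset\le\mu(\mathcal E)\sum_{|\Psi|\le c}\mathbf 1_{\mathcal E(\Psi)}/\mu(\mathcal E(\Psi)).$$
We prove (3) by downward induction on $k_1+k_2$, for all $b$ simultaneously.

*Base case: $k_1=k_2=K$.* Let $x_i$ be the $\mu_Q$-probability that $D(X,\Psi)$ has an $s_i$-path. Lemma 14 and the BK and Harris inequalities give
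$$\mu_Q(\mathcal E_{K,K}(S,\Psi))\le\min(x_1,x_2)^4\le(x_1x_2)^2\le\mu_Q(\mathcal E(\Psi))^2.$$
By Efron–Stein, $\operatorname{Var}_Q\varphi\le n\,\mathbb E_Q\gamma$. By Cauchy–Schwarz and $\gamma\ge1$, the left side of (3) is therefore at most $\mu_Q(\mathcal E(\Psi))\cdot n\,\mathbb E_Q\gamma$. The bound in Lemma 16(2) holds at every point of $Q$, so (3) follows.

*Induction step.* By symmetry, assume $k_1<K$. Apply Lemma 17 with $s=s_1$ and $\lambda=k_1$. For a partition $\alpha$, let $\varphi_\alpha(X)$ and $\gamma_\alpha(X)$ be the means of $\varphi$ and $\gamma$ over the part containing $X$.

For $X\in Q\cap\mathcal E_{k_1,k_2}(S,\Psi)$, telescope along its chain. This bounds $|\varphi(X)-\mathbb E_Q\varphi|$ by a sum of terms $|\varphi_\beta(X)-\varphi_\alpha(X)|$ with $T_\alpha(X)\subsetneq T_\beta(X)$. Each pair $(\alpha,\beta)$ occurs at most once, and there are polynomially many pairs. So it suffices to bound the contribution of a fixed pair.

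*Steps of kind (i).* Draw $Z$ from the $\alpha$-cell of $X$. Obtain $Z'$ by setting the one newly frozen switch as in $X$. Then $Z'$ is a draw from the $\beta$-cell of $X$, and $|\varphi(Z)-\varphi(Z')|\le\gamma(Z)+\gamma(Z')$. Hence
$$|\varphi_\beta(X)-\varphi_\alpha(X)|\le\gamma_\alpha(X)+\gamma_\beta(X).$$
Applying Lemma 16(2) in each $\alpha$-cell gives
$$\mathbb E_Q[\mathbf 1_{\mathcal E(\Psi)}\gamma_\alpha]\le n^{c'}\mathbb E_Q[W^{c'}_\Psi\gamma]$$
for a constant $c'$. The same holds for $\beta$.

*Steps of kind (ii).* Take the $k_1+1$ $s_1$-paths from (ii), and $k_2$ $s_2$-paths that are disjoint on $A\setminus S$. Apply Lemma 16(1) to each of them in the $\beta$-cell of $X$. We obtain a set $\Psi'$ of bounded size with
$$X\setminus T_\beta(X)\in\mathcal G(\Psi'),\tag{4}$$
$$X\cap T_\beta(X)\in\mathcal E_{k_1+1,k_2}(T_\alpha(X),\Psi\cup\Psi').\tag{5}$$
There are polynomially many choices of $\Psi'$, so we fix one.

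Let $Q'$ be an $\alpha$-cell with frozen set $T$. Let $Q''\subseteq Q'$ be a $\beta$-cell on which (5) holds; note that (5) depends only on the cell. We have three facts.

- On $Q''$, the value $|\varphi_\beta-\varphi_\alpha|$ is constant and at most $\mathbb E_{Q''}|\varphi-\mathbb E_{Q'}\varphi|$.
- Given $Q''$, event (4) has probability at most $g(\Psi')$.
- By (5) and monotonicity, $Q''\subseteq\mathcal E_{k_1+1,k_2}(T,\Psi\cup\Psi')$.

Summing over these disjoint cells $Q''$, the contribution conditioned on $Q'$ is at most
$$g(\Psi')\;\mathbb E_{Q'}\big[\mathbf 1_{\mathcal E_{k_1+1,k_2}(T,\Psi\cup\Psi')}\,|\varphi-\mathbb E_{Q'}\varphi|\big].$$
The cell $Q'$ is $(b+2K)$-thin, and $|\Psi\cup\Psi'|$ is bounded. By the induction hypothesis and (2), this expression is at most
$$g(\Psi')\,n^{c'}\mathbb E_{Q'}[W^{c'}_{\Psi\cup\Psi'}\gamma]\le n^{c'}\mathbb E_{Q'}[W^{c'+|\Psi'|}_\Psi\gamma]$$
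for a constant $c'$. Averaging over $Q'$ and summing over $\alpha$, $\beta$, and $\Psi'$ proves (3). ∎

### 4.4 The Approximation Scheme

*Proof of Theorem 10.* List the events $\mathcal E(\Psi)$ with $|\Psi|\le c$ as $\mathcal F_1=\mathcal E,\mathcal F_2,\dots,\mathcal F_L$, and let $\mathcal F_0=2^A$. Write $q_u=\mu(\mathcal F_u)$. Membership in each event is decidable in polynomial time, and $q_u\ge\prod_ap_a$. Let $\delta=1/(16L)$, let $\eta\le1/4$ be an accuracy parameter, and set
$$\tau=\big\lceil\big(n^c(L+n/\delta)/\eta\big)^2\big\rceil.$$

*Trials.* Given positive weights $w_0=1,w_1,\dots,w_L$, define
$$w(X)=\sum_{u\,:\,X\in\mathcal F_u}w_u,\qquad\pi(X)=w(X)\mu(X).$$
Let $P$ be the following Metropolis chain. With probability $1/2$, it stays at $X$. Otherwise, it flips a uniformly random switch and accepts the result $X'$ with probability $\min(1,\pi(X')/\pi(X))$. The chain is reversible for the unnormalized measure $\pi$, and its eigenvalues lie in $[0,1]$.

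A *trial* starts from a draw of $\mu$ and runs $\tau$ steps. At the final state $X$, it chooses a label $u$ with $X\in\mathcal F_u$, with probability $w_u/w(X)$.

By reversibility, the final state has law $\psi\pi$, where $\psi=P^\tau(1/w)$ takes values in $[0,1]$. So label $u$ has probability
$$\theta_u=w_uq_u\,\mathbb E[\psi\mid\mathcal F_u]\le w_uq_u,\qquad\text{and in particular}\quad\theta_0=\mathbb E\psi.\tag{6}$$

*Tuning the weights.* Start with $w_u=1/\prod_ap_a$ for $u\ge1$. Use independent trials to estimate every $\theta_u$ within additive error $\delta$. If the estimate for some $u\ge1$ exceeds $3\delta$, halve $w_u$ and repeat.

Suppose that all estimates are this accurate. By (6), a weight is halved only when $w_uq_u>2\delta$. So we always have
$$w_uq_u\ge\delta.\tag{7}$$
There are therefore at most $L\log_2(1/(\delta\prod_ap_a))$ halvings, and we abort if this number is exceeded. At the end, $\theta_u\le4\delta$ for all $u\ge1$, and thus $\theta_0\ge3/4$. By Hoeffding's inequality, polynomially many trials make the total failure probability at most $\eta$.

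*Accuracy.* Fix the final weights. We have $\sum_X\pi(X)/w(X)^2\le1$, and $x^{2\tau}(1-x)\le1/(2\tau)$ on $[0,1]$. The spectral theorem gives $\langle\psi,(I-P)\psi\rangle_\pi\le1/(2\tau)$. Hence
$$\sum_{\{X,X'\}}\min(\pi(X),\pi(X'))\,(\psi(X)-\psi(X'))^2\le n/\tau,$$
where the sum is over pairs that differ in one switch.

Charge $(\psi(X)-\psi(X'))^2$ to a member of the pair with the smaller value of $\pi$. Let $H(X)$ be the total charge of $X$. Then
$$\sum_uw_uq_u\,\mathbb E[H\mid\mathcal F_u]=\sum_X\pi(X)H(X)\le n/\tau.$$
Apply Theorem 18 to $\varphi=\sqrt\tau\,\psi$ and $\gamma=1+\tau H$. Together with (7), this yields
$$\mathbb E\big[\,|\psi-\theta_0|\ \big|\ \mathcal E\,\big]\le n^c(L+n/\delta)/\sqrt\tau\le\eta.\tag{8}$$

By (6)–(8), we have $\theta_1\ge\delta/2$, and $\theta_1/(w_1\theta_0)$ is within a factor $1\pm2\eta$ of $\mu(\mathcal E)$. Both $\theta_0$ and $\theta_1$ are at least inverse polynomial. So polynomially many further trials estimate them with relative error $\eta$. Choosing $\eta$ as a small multiple of $\varepsilon$ gives the FPRAS.

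Given label $1$, the final state has density $\psi/\mathbb E[\psi\mid\mathcal E]$ with respect to $\mu(\cdot\mid\mathcal E)$. By (8), its total variation distance from that measure is at most $2\eta$. Repeating trials until label $1$ appears, with a polynomial cutoff, gives the sampler. ∎

### 4.5 Matching Lower Bounds under NP ≠ RP

Each reduction below shows that an FPRAS would put an NP-hard problem in BPP, which implies NP = RP. The conditions in the reductions mention auxiliary atoms only.

**Theorem 19.** *Fix a proper Krom-definable type. Unless NP = RP, there is no FPRAS for $\#\mathsf{acc}_{\mathsf{conf}}$ with conditions of this type, even without attacks.*

*Proof.* By Observation 6, we can express the constraints of Max-2-SAT or those of Max-Cut. Both problems are NP-hard [14]. Given $m$ constraints, create $M=m+3$ arguments for each of them. The count is $\sum_T(2^M-1)^{|T|}$, where $T$ ranges over the satisfiable sets of constraints. If the optimum is $k$, the count lies between $(2^M-1)^k$ and $2^m(2^M-1)^k$. An approximation within a factor two therefore determines $k$. ∎

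**Theorem 20.** *Fix a proper Krom-definable type and $\sigma\in\mathbb S$. For conditions of this type, the existence of a $\sigma$-extension is NP-hard, even if the attacks form disjoint mutual pairs. Hence $\#\mathsf{rej}_\sigma$ has no FPRAS on these instances unless NP = RP.*

*Proof.* We adapt the reduction for paths that avoid forbidden pairs [13]. Given a 3-CNF $c_1\wedge\dots\wedge c_m$, take vertices $v_0,\dots,v_m$. For each literal occurrence in $c_j$, add a *branch* of $3m$ arcs from $v_{j-1}$ to $v_j$ with new inner vertices. Regard the vertices as distinct atoms, except that $v_0=x$ and $v_m=\bar x$.

Each arc $(u,v)$ becomes an argument. Depending on the type, all these arguments get the conditions $u\to v$, or all get the conditions $u\leftrightarrow v$. In the first case, add an unattacked argument with condition $x$. For every two complementary occurrences, choose a previously unused arc on each of their branches, and let these two arcs attack each other.

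A complete branch for every clause, together with the additional argument if there is one, is inconsistent. Conversely, suppose that every branch of some clause misses an arc. Then we satisfy the chosen conditions by making the vertices before the first gaps true and those after them false. So an inconsistent conflict-free set exists iff the formula is satisfiable.

In this AF, every conflict-free set extends to a stable extension, which belongs to all six semantics. Extending a set preserves inconsistency. ∎

**Theorem 21.** *Unless NP = RP, there is no FPRAS for $\#\mathsf{rej}_{\mathsf{conf}}$ without attacks in either of the following cases:*

1. *the conditions have a fixed cardinality type that is not Krom-definable;*
2. *each condition is a conjunction of at most two Krom clauses.*

*Proof.* We use the following gap twice. Suppose that the arguments consist of a set $A_0$ and $t$ disjoint *bundles* of $M=|A_0|+t+2$ arguments each. If $A_0$ together with at most $k$ bundles is inconsistent, then the fraction of sets that are extensions is at least $2^{-|A_0|-kM}$. If every extension contains $k+1$ whole bundles, the fraction is at most $2^{t-(k+1)M}$, which is four times smaller.

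(1) Suppose first that the relation is not affine. Consider the language of all its variants under negating coordinates. The relation is neither empty nor full, so this language is neither 0-valid nor 1-valid. If all variants were closed under minimum, or all under maximum, then the relation would be closed under $(u,v)\mapsto\operatorname{maj}(w,u,v)$ for every $w$. It would then be Krom-definable. So the language is in none of Schaefer's six tractable classes, and its satisfiability problem is NP-complete [23]. With one argument per constraint, the count is zero iff the instance is satisfiable.

Now suppose that the relation is affine. Its direction space is invariant under coordinate permutations. So this space is zero, the span of the all-ones vector, the even-weight space, or the whole space. Since the type is not Krom-definable, it is a parity constraint of arity $m\ge3$.

Given $v_1,\dots,v_t,v\in\mathbb F_2^d$ and $k$, it is NP-hard to decide whether $v$ is a sum of at most $k$ of the $v_i$ [5]. Using atoms for partial sums, let $A_0$ express
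$$\zeta=0,\qquad y_i=\langle v_i,x\rangle\quad(i\le t),\qquad\langle v,x\rangle=1$$
by equations with one or three atom occurrences. Bundle $i$ is a chain of $M$ equalities from $y_i$ to $\zeta$ through fresh atoms, each written as $y+y'+\zeta=0$. An incomplete chain does not restrict $y_i$. So a superset of $A_0$ is inconsistent iff $v$ is in the span of the vectors of its complete bundles, and the gap applies.

It remains to give the equations the required type. If $m$ is even, add one common new atom to every equation. This preserves the satisfiability of every subsystem, since the new atom can be set to zero by flipping all atoms. Then pad with pairs of equal atoms, and adjust the right-hand side by negating a literal.

(2) Take a 3-CNF with $d$ variables and clauses $c_1,\dots,c_m$. Build a digraph from $s$ to $s'$ by putting the following gadgets in series. Each variable has two parallel paths, one for each of its literals $\ell$, with arcs labelled $(\ell,1),\dots,(\ell,m)$. Each clause $c_j$ has parallel arcs labelled $(\ell,j)$ for $\ell\in c_j$. Every label occurs at most twice. A path from $s$ to $s'$ with at most $k=dm$ labels exists iff the formula is satisfiable.

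Subdivide each arc into $M$ arcs, and regard the vertices as atoms and the arcs as implications. Each label gives a bundle. Its $i$-th argument carries the $i$-th implication of each arc with that label. Let $A_0$ consist of two arguments with the conditions $s$ and $\neg s'$. The gap applies again. ∎

**Corollary 22.** *Assume NP ≠ RP. Let $\mathcal T$ be a finite set of cardinality types, at least one of which is proper. Let $\mathcal H$ be a hereditary graph class that contains all edgeless graphs. Consider RCFs whose conflict graph is in $\mathcal H$ and in which each condition is $\top$ or has a type in $\mathcal T$. Then $\#\mathsf{rej}_{\mathsf{conf}}$ has an FPRAS iff every type in $\mathcal T$ is Krom-definable and $kK_2\notin\mathcal H$ for some $k$.*

*Proof.* Sufficiency follows from Observation 6 and Theorem 12. If some type is not Krom-definable, apply Theorem 21. Otherwise, suppose that $\mathcal H$ contains all matchings. By heredity, it contains all graphs of maximum degree at most one, and Theorem 20 applies. ∎

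## 5 Conclusion and Future Work

Which of rejection and acceptance is harder depends on the task. With one Krom clause, equivalence, or bounded at-most-one constraint per argument, and with induced matchings of bounded size, conflict-free extensions can be counted approximately under rejection. Under acceptance they cannot, unless NP = RP. For cardinality conditions, Corollary 22 shows that neither restriction can be relaxed.

Our scheme is not practical. The constant in Theorem 18 grows at every level of the induction, so the degree of the polynomial is enormous even for $r=2$. It would be interesting to know whether the fast method of [9] extends to Krom refutations.

We have also not classified arbitrary Boolean constraint languages. Theorem 21(2) shows that Krom-definability is no longer sufficient once conditions may be asymmetric. Finally, Theorem 12(2) gives only a sufficient condition for the semantics other than conflict-freeness, and a dichotomy for them remains open.

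## References

1. S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms* 12, 1991.
2. B. Aspvall, M. Plass, R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.
3. P. Baroni, P. Dunne, M. Giacomin. On extension counting problems in argumentation frameworks. *COMMA*, 2010.
4. E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19, 1989. See also [12].
5. E. Berlekamp, R. McEliece, H. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Trans. Inf. Theory* 24, 1978.
6. J. Buresh-Oppenheim, D. Mitchell. Minimum witnesses for unsatisfiable 2CNFs. *SAT*, 2006.
7. X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
8. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.
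9. W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
10. J. K. Fichte, M. Hecher, Y. Mahmood, A. Meier. Rejection in abstract argumentation: Harder than acceptance? arXiv:2408.10683, 2024.
11. J. K. Fichte, M. Hecher, A. Meier. Counting complexity for reasoning in abstract argumentation. *AAAI*, 2019.
12. M. Farber, M. Hujter, Z. Tuza. An upper bound on the number of cliques in a graph. *Networks* 23, 1993.
13. H. Gabow, S. Maheshwari, L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.* 2, 1976.
14. M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
15. G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.
16. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
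17. R. Irving. An efficient algorithm for the "stable roommates" problem. *J. Algorithms* 6, 1985.
18. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.
19. R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
20. H. Li, N. Oren, T. Norman. Probabilistic argumentation frameworks. *TAFA*, 2011.
21. R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.
22. J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 1986.
23. T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
24. J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. *J. Algorithms* 12, 1991.
25. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6, 1977.
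26. L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.
27. F. Wang, D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86, 2001.
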